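# A sharp threshold for stable policies in exploratory Hamilton–Jacobi–Bellman equations with even p-spin rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much reward a stable policy can collect in a class of high-dimensional entropy-regularized control problems. The system has $d$ identical agents with Lipschitz drift, constant diffusion and bounded Lipschitz rewards. They are coupled through a running reward that is an even Gaussian random polynomial in bounded features of their states. A policy is stable if the closed-loop state is $d^{1/2-c}$-Lipschitz in the noise and in the random coefficients.

For every discount rate and temperature, the best limiting reward per agent over stable policies equals the value of an explicit control problem for one agent in a Gaussian field. A mesh-free message passing policy comes within any fixed $\varepsilon$ of this value, using a number of gradient evaluations independent of $d$. For a box-constrained regulator with random state cost and large discount, the threshold is the true optimal value. In a second family of examples, policies that are stable in the noise collect an arbitrarily small fraction of the optimum, however they are trained.

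## 1 Introduction

Entropy-regularized, or exploratory, control replaces the maximum in the Hamilton–Jacobi–Bellman (HJB) equation by a soft maximum [1]. The optimal policy is then a Gibbs distribution that depends smoothly on the gradient of the value function. For bounded smooth data and large discount, soft policy iteration converges at least geometrically [2, 3].

Kim, Cho, Kim and Kim [4] implemented this iteration with physics-informed neural networks. Their error analysis rests on a large discount and on the Lipschitz continuity of the soft update, and their high-dimensional tests are randomly generated regulators. Finite-horizon error bounds appear in [5]. Such estimates take the training errors as given. They leave open whether a smooth policy can be nearly optimal for a large, densely coupled system, and what the best such policy achieves.

Mean-field theory does not settle this. Distributed approximations require weak interactions [6], whereas random couplings of size $d^{-1/2}$ exert a force of order one on every agent. Urbani [7] studied control in this regime by nonrigorous methods, in a setting that reduces to a partition function.

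For static optimization the corresponding question has an answer. Following Subag [8] and Montanari [9], El Alaoui, Montanari and Sellke [10] computed the spin glass energy reached by incremental message passing. Huang and Sellke [11, 12] proved that Lipschitz algorithms cannot exceed it. In a control problem, each decision must also be made before the remaining noise is seen, and it affects the same random reward at all later times.

In this work we find the threshold for the control problem. The paper makes three contributions.

- Under Assumption 1, we identify a single-agent value $\mathcal A$ that no stable policy exceeds as $d\to\infty$, and we approach it by message passing. Neither concavity of the reward nor a large discount is needed (Theorem 1).
- For a box-constrained regulator with random state cost and an explicit lower bound on the discount, we show that $\mathcal A$ is the limiting value per agent of the full problem (Theorem 2).
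- We give examples with a reward of high degree and a small discount in which all Gibbs policies of networks with Hessian norm $o(\log d)$ miss almost all of the optimal reward (Theorem 3).

We borrow several ideas. Martingale descriptions of spin glass energies come from [10, 13], and Gaussian conditioning from [14, 15]. Uniform concentration over orthogonal replicas is due to Subag [16]; see also [17]. It was applied to algorithmic thresholds in [12]. Revealing the disorder along a Brownian motion also appears in work announced by Huang, Sellke and Sun on perceptron models. Theorem 3 uses the overlap counting argument of [18]. The new ingredient is the causal covariance constraint (4), which turns out to describe both what can be achieved and what cannot.

## 2 Problem setup

### 2.1 Exploratory HJB equations with random rewards

Let $U\subset\mathbb R^m$ be compact with positive Lebesgue measure. Agent $i\le d$ has a state in $\mathbb R^\ell$ that follows

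$$
dX^i_t=\int_U b(X^i_t,u)\,\pi^i_t(u)\,du\,dt+\sigma\,dW^i_t,\qquad X^i_0=x_0. \tag{1}
$$

The $W^i$ are independent Brownian motions, and $\pi^i_t$ is a probability density on $U$. The agent's own reward is

$$
J(\pi^i)=\mathbb E\int_0^\infty e^{-\rho t}\int_U\big(r(X^i_t,u)-\lambda\ln\pi^i_t(u)\big)\pi^i_t(u)\,du\,dt .
$$

The agents interact through the random polynomial

$$
H(y)=\sum_p\beta_p\,d^{-(p-1)/2}\,G_p[y^{\otimes p}],\qquad y\in\mathbb R^d,
$$

where the tensors $G=(G_p)$ have independent standard normal entries. Its covariance is $\mathbb E H(y)H(y')=d\,\xi(y\cdot y'/d)$, with $\xi(q)=\sum_p\beta_p^2q^p$.

The controller knows $G$, observes all the Brownian motions, and may use an independent standard Gaussian vector $\Xi$. With $\varphi(X)=(\varphi(X^i))_{i\le d}$, the reward per agent is

$$
\mathcal J_d(\pi)=\frac1d\sum_iJ(\pi^i)+\frac1d\,\mathbb E\int_0^\infty e^{-\rho t}H(\varphi(X_t))\,dt,\qquad \mathcal V_d=\sup_\pi\mathcal J_d(\pi).
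$$

Expectations include $G$. Product policies lose nothing, because entropy is subadditive. Thus $\mathcal V_d=\mathbb E\,V(x_0,\dots,x_0)/d$, where $V$ is the value function associated with

$$
\rho V=\sum_i\Big(\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2_{ii}V)+\lambda\ln\int_Ue^{(b(x_i,u)\cdot\nabla_iV+r(x_i,u))/\lambda}du\Big)+H(\varphi(x)). \tag{2}
$$

**Assumption 1.** The data do not depend on $d$ and satisfy the following.

- **(A1)** The functions $b$ and $r$ are continuous, and Lipschitz in $x$ uniformly in $u$. Both $r$ and $b(x,u)-b(x,u')$ are bounded. The matrix $\sigma$ is constant.
- **(A2)** The feature $\varphi:\mathbb R^\ell\to[-1,1]$ is Lipschitz. The sum defining $H$ runs over finitely many even $p\ge2$.
- **(A3)** The constants $\lambda$ and $\rho$ are positive.

**Notations.** Let $\mathbb L=L^2([0,\infty),e^{-\rho s}ds)$, with inner product $\langle\cdot,\cdot\rangle$. For a random element $S$ of $\mathbb L$, put $\|S\|^2=\mathbb E\langle S,S\rangle$. The function $\xi'$ acts entrywise on matrices and kernels. By the Schur product theorem, $0\preceq q\preceq q'$ implies $0\preceq\xi'(q)\preceq\xi'(q')$. A *Gaussian martingale* is a centered Gaussian sequence with independent increments.

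Let $|G|_*$ be the maximum of $d^{-1/2}G_p[v_1\otimes\dots\otimes v_p]$ over $p$ and unit vectors $v_j$. The usual net argument gives $\mathbb P(|G|_*>t)\le e^{-ct^2d}$ for $t\ge C_0$. On a ball of radius $O(\sqrt d)$, the quantities $|H|/d$, $|\nabla H|/\sqrt d$ and $\|\nabla^2H\|_{\rm op}$ are $O(|G|_*)$. Hence any two $[-2,2]^d$-valued processes satisfy

$$
\frac1d\,\mathbb E\int_0^\infty e^{-\rho s}|H(S_s)-H(\tilde S_s)|\,ds\le C\Big(\frac1d\sum_i\|S^i-\tilde S^i\|^2\Big)^{1/2}. \tag{3}
$$

### 2.2 Stable policies

We measure $G$, $\Xi$ and $X_t$ in the Euclidean norm, and shifts of $W$ in the Cameron–Martin norm.

**Definition 1.** A sequence of policies is *stable* if for every $T$ there is $c>0$ such that, for all large $d$ and all $t\le T$, the map $(G,\Xi,W)\mapsto X_t$ is $d^{1/2-c}$-Lipschitz. It is *noise-stable* if the same bound holds for $(\Xi,W)\mapsto X_t$ at each fixed $G$.

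A noise-stable policy may depend on $G$ in any way. By Gronwall's inequality, a feedback is noise-stable if its closed-loop drift is $o(\log d)$-Lipschitz in the state. It is stable if that drift is also $d^{o(1)}$-Lipschitz in $G$.

### 2.3 The single-agent problem

A *plan* controls one copy of (1). It has finitely many rounds, at times $0\le t_1\le\dots\le t_n$. In round $k$ the agent receives a centered Gaussian element $\Delta Z_k$ of $\mathbb L$ and a random seed $\zeta_k$ with values in a Polish space. These variables and $W$ are mutually independent. The policy $\pi_t$ may use $W$ up to time $t$ and everything received by then.

Let $\mathcal F_k$ be generated by $W|_{[0,t_k]}$ and $(\Delta Z_l,\zeta_l)_{l<k}$. This is the information just *before* round $k$. Put

$$
Z_k=\sum_{l\le k}\Delta Z_l,\qquad S(s)=\varphi(X_s),\qquad M_k=\mathbb E[S\mid\mathcal F_k].
$$

We call $Z$ the *field* and $M_k$ the *forecast*. Let $C_k(S)$ be the operator on $\mathbb L$ with kernel $\xi'(\mathbb E[M_k(s)M_k(s')])$. The plan is *admissible* if

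$$
\operatorname{Cov}Z_k\preceq C_k(S),\qquad k=1,\dots,n. \tag{4}
$$

The threshold is

$$
\mathcal A=\sup_{\text{admissible plans}}\Big\{J(\pi)+\mathbb E\int_0^\infty e^{-\rho s}\varphi(X_s)\,Z_n(s)\,ds\Big\}. \tag{5}
$$

In words, the agent is paid for aligning its trajectory with a Gaussian field, and it receives only as much of the field as its earlier forecasts generate. Since (4) gives $\|Z_n\|^2\le\xi'(1)/\rho$, the value $\mathcal A$ is finite.

We need three lemmas, proved in Appendix A. The first discretizes time. For $T=Dh$, let $S^h$ equal $\varphi(X_{jh})$ on $[jh,(j+1)h)$ for $0\le j<D$, and zero after $T$. Let $\pi^h$ be uniform on $[0,h)$ and after $T$. On every other grid interval, let it be the average of $\pi$ over the preceding interval.

**Lemma 1 (Time discretization).** For every $\varepsilon>0$ there are $T$ and $h$ with the following property. For every single-agent policy, in any filtration for which $W$ is a Brownian motion,

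$$
\|S-S^h\|\le\varepsilon,\qquad\|S-\varphi(X^{\pi^h})\|\le\varepsilon,\qquad J(\pi^h)\ge J(\pi)-\varepsilon .
$$

The second shows that a field can be extracted causally from any larger one.

**Lemma 2 (Extraction).** Let $Y$ and $Z$ be Gaussian martingales in $\mathbb L$ with $\operatorname{Cov}Z_k\preceq\operatorname{Cov}Y_k$ for all $k$. One can realize $Z_k$ as a linear function of $Y_1,\dots,Y_k$ and independent Gaussian noise, so that $Z_k=\mathbb E[Y_k\mid Z_1,\dots,Z_k]$.

The third repairs small violations of (4), at a cost independent of the number of rounds.

**Lemma 3 (Transfer).** Let $S$ and $S'$ be any random elements of $\mathbb L$ bounded pointwise by $2$. Suppose that $\operatorname{Cov}Z_k\preceq C_k(S)+\Lambda$ for all $k$, where $\Lambda\succeq0$. There is a Gaussian martingale $Z'$, with $\Delta Z'_k$ a linear function of $\Delta Z_k$, such that

$$
\operatorname{Cov}Z'_k\preceq C_k(S'),\qquad\|Z'_n-Z_n\|\le C\|S-S'\|+\sqrt{\operatorname{tr}\Lambda}.
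$$

The constant depends only on $\xi$. If $\xi$ is quadratic, $S$ and $S'$ need only be square integrable.

We may regard $Z'$ as the field of a plan with the same information, by putting the part of $\Delta Z_k$ that is independent of $\Delta Z'_k$ into the seed.

## 3 Mesh-free message passing approach

Given $T=Dh$, we identify step functions on the grid with vectors in $\mathbb R^D$. Then $\langle x,z\rangle=\sum_j\gamma_jx(j)z(j)$, where $\gamma_j=\int_{jh}^{(j+1)h}e^{-\rho s}ds$. For $m\in\mathbb R^{d\times D}$ with rows $m^i$ and columns $m(j)$, put

$$
\mathbf H(m)=\sum_j\gamma_jH(m(j)).
$$

We write $\nabla H(m)$ for the matrix with columns $\nabla H(m(j))$.

The algorithm takes a nearly optimal plan in the following finite form.

**Proposition 1.** For every $\varepsilon>0$ there are a grid, round times $t_1\le\dots\le t_n$, a Gaussian martingale $Y$ in $\mathbb R^D$, a Gaussian vector $\omega$, and a policy $\pi$ with the properties below. The vector $\omega$ consists of finitely many increments of $W$ and private noise, and $Y$ is independent of $(W,\omega)$.

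1. The policy is constant on grid intervals and uniform after $T$. It mixes finitely many densities of finite entropy, with weights Lipschitz in $(Y,\omega)$. At time $t$ it uses $W$ only up to $t$, and $Y_k$ only if $t_k\le t$.
2. There are bounded Lipschitz functions $M_k=\mu_k(Y_1,\dots,Y_{k-1},\omega)$, $1\le k\le n+1$, with $\mathbb E M_kM_l^\top=q_{\min(k,l)}$. Put $q_0=0$. For $k\le n$, the function $\mu_k$ uses $W$ only up to $t_k$, and
$$q_k-q_{k-1}\succ0,\qquad\operatorname{Cov}Y_k=\xi'(q_k).$$
3. The entries of $M_{n+1}$ lie in $[-2,2]$, $\|S-M_{n+1}\|\le\varepsilon$, and
$$J(\pi)+\sum_{k=1}^n\mathbb E\langle Y_k,M_{k+1}-M_k\rangle\ge\mathcal A-\varepsilon .$$

Appendix B contains the proof. Algorithm 1 produces the Gaussian inputs of this plan from the actual reward.

> **Algorithm 1: Forecast message passing**
>
> **Initialize** $m_0=\bar m_0=y_0=0\in\mathbb R^{d\times D}$ and $P_0=I_d$. Agent $i$ forms $\omega^i$ from $W^i$ and its own private noise.
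>
> **For** $k=1,\dots,n$, at time $t_k$:
>
> 1. **(Forecast)** Set $m^i_k=\mu_k(y^i_1,\dots,y^i_{k-1},\omega^i)$ for each $i$.
> 2. **(Orthogonalization)** Set $\bar m_k=\bar m_{k-1}+P_{k-1}(m_k-m_{k-1})$. Let $E_k$ be the span of the columns of $\bar m_1,\dots,\bar m_k$, and let $P_k$ be the projection onto $E_k^\perp$.
> 3. **(Field update)** Set $y_k=y_{k-1}+P_k\big(\nabla H(\bar m_k)-\nabla H(\bar m_{k-1})\big)$.
>
> **Control.** At all times, agent $i$ follows $\pi$ with $(y^i,\omega^i)$ in place of $(Y,\omega)$.

The algorithm evaluates $\nabla H$ at $nD$ points. It needs $O(d)$ further arithmetic operations and evaluations of fixed functions.

### 3.1 Sharp performance estimates

The main result says that this algorithm is asymptotically the best stable one.

**Theorem 1 (Threshold).** Suppose that Assumption 1 holds.

- **(a)** For every $\varepsilon>0$ there is a stable sequence of policies with $\liminf_d\mathcal J_d\ge\mathcal A-\varepsilon$. It agrees with Algorithm 1 with probability tending to one.
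- **(b)** Every stable sequence satisfies $\limsup_d\mathcal J_d\le\mathcal A$.
- **(c)** The bound in (b) also holds for every noise-stable sequence with $\mathbb E[\varphi(X^i_t)\mid G]=0$ for all $i$ and $t$.

Part (c) covers, for instance, odd Lipschitz feedback drifts started at zero when $\varphi$ is odd. It places no restriction on how they are trained.

The upper bounds rely on an estimate for one revision of the forecast. For a function $f$ on $\{1,\dots,L\}\times[-2,2]^D$, put $f^*(w,z)=\max_x\{\langle x,z\rangle-f(w,x)\}$.

**Lemma 4 (One-step bound).** Fix a finite family $\mathfrak F$ of such functions, all Lipschitz. Let $\delta=d^{-c}$ with $0<c<1$, let $N=\lceil1/\delta\rceil$, and let $0\le\theta\le\theta'\le1$. Let $H^\circ$ and $H^a-H^\circ$, $a\le N$, be independent, with the laws of $\sqrt\theta H$ and $\sqrt{\theta'-\theta}\,H$ respectively. Let $w^a_i$ be uniform labels in $\{1,\dots,L\}$, independent of each other and of these fields. Define

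$$
B^a(m,x)=\mathbf H^a(m+x)-\mathbf H^a(m)-\nabla\mathbf H^\circ(m)\cdot x .
$$

With probability $1-o(1)$, the following holds simultaneously for all $m\in[-1,1]^{d\times D}$, all $x^1,\dots,x^N\in[-2,2]^{d\times D}$, all $f_1,\dots,f_d\in\mathfrak F$, and all $0\preceq q\preceq q'$ with entries in $[-1,1]$. If

$$
\frac{m^\top m}d=q,\qquad\frac{m^\top x^a}d=0,\qquad\frac{(x^a)^\top x^b}d=\mathbf 1_{a=b}\,(q'-q) \tag{6}
$$

hold up to entrywise errors $\delta$, then

$$
\frac1N\sum_a\Big(B^a(m,x^a)-\sum_if_i(w^a_i,x^a_i)\Big)\le\sum_i\mathbb E f_i^*(w,Z)+o(d). \tag{7}
$$

Here $x^a_i$ is row $i$ of $x^a$, the label $w$ is uniform, and $Z$ is an independent centered Gaussian with covariance $\theta'\xi'(q')-\theta\xi'(q)$. The errors are uniform in $\theta$ and $\theta'$.

We prove the lemma in Appendix C and turn to the theorem.

**Proof of Theorem 1(a).** Run Algorithm 1. For the analysis, also define $m_{n+1}$ and $\bar m_{n+1}$ by its first two steps.

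*Step 1: conditioning.* Let $\mathcal T_k$ be the span, in each degree $p$, of the product tensors with at least $p-1$ factors in $E_k$. These spaces increase, and $\mathcal T_0=\{0\}$.

Condition throughout on all the $\omega^i$. The projection of $G$ onto $\mathcal T_k$, together with the earlier ones, determines $y_k$. It therefore determines $\bar m_{k+1}$ and $\mathcal T_{k+1}$. By induction, given these projections, the component of $G$ in $\mathcal T_k^\perp$ is standard Gaussian. Any product tensor with two factors in $E_k^\perp$ lies in $\mathcal T_k^\perp$.

*Step 2: the fields.* The columns of $\bar m_k-\bar m_{k-1}$ lie in $E_{k-1}^\perp$. So for $v\in E_k^\perp$, the vector $v^\top(\nabla H(\bar m_k)-\nabla H(\bar m_{k-1}))$ tests $G$ only against $\mathcal T_{k-1}^\perp$.

For fixed $v,v'$ orthogonal to fixed $m,m'$, the covariance of $v\cdot\nabla H(m)$ and $v'\cdot\nabla H(m')$ is $\xi'(m\cdot m'/d)\,v\cdot v'$. It follows that $y_k-y_{k-1}$ has the conditional law of $P_k\Gamma$, where $\Gamma$ has independent centered Gaussian rows with covariance

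$$
\xi'(\bar m_k^\top\bar m_k/d)-\xi'(\bar m_{k-1}^\top\bar m_{k-1}/d).
$$

Since $I-P_k$ has bounded rank, $|\Gamma-P_k\Gamma|$ is bounded in probability.

We claim that, in probability, $|\bar m_k-m_k|=o(\sqrt d)$ and the empirical law of $(y^i_1,\dots,y^i_k,\omega^i)$ converges to the law of $(Y_1,\dots,Y_k,\omega)$. Assume this up to index $k$. The normalized Gram matrix of $m_1,\dots,m_{k+1}$ then converges to the one in Proposition 1(2). Its block for $m_1,\dots,m_k$ is nonsingular, and the last increment is asymptotically orthogonal to that block. This gives the first assertion for $k+1$. The conditional law just found and the law of large numbers give the second.

*Step 3: the reward.* By induction, the columns of $\nabla H(\bar m_k)-y_k$ lie in $E_k$. Put $x=\bar m_{k+1}-\bar m_k$. In the expansion of $\mathbf H(\bar m_k+x)$, the term linear in $x$ is therefore $\sum_i\langle y^i_k,x^i\rangle$. The higher terms test $G$ against $\mathcal T_k^\perp$, so their sum is conditionally centered Gaussian with variance $O(d)$. Summing over $0\le k\le n$ gives

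$$
\frac1d\mathbf H(m_{n+1})\longrightarrow\sum_{k=1}^n\mathbb E\langle Y_k,M_{k+1}-M_k\rangle
$$

in probability. The tail bound on $|G|_*$ gives convergence in mean.

The part of $W^i$ not recorded in $\omega^i$ is independent of the algorithm. Conditionally on the algorithm, the agent's own reward and its mean squared distance from $m^i_{n+1}$ are therefore bounded continuous functions of $(y^i,\omega^i)$. They are the same functions as in the plan. Step 2, Proposition 1(3) and (3) give $\liminf\mathcal J_d\ge\mathcal A-C\varepsilon$.

*Step 4: stability.* Inside the algorithm, replace $G$ by its projection onto the convex set $\{|G|_*\le C_0\}$. When computing $P_k$, raise the eigenvalues of the normalized Gram matrix to at least half their smallest limiting value. With probability tending to one, neither change has any effect.

All iterates now have norm $O(\sqrt d)$, and each step is Lipschitz in $G$ and its other inputs with a constant independent of $d$. The same holds for the mixture weights. By (A1) and Gronwall's inequality, $X_t$ is $O(1)$-Lipschitz on bounded time intervals. ∎

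**Proof of Theorem 1(b).** We turn the given policy into a plan for one randomly chosen agent. Fix $\varepsilon\in(0,1)$ and take $T,h$ from Lemma 1. Let $\Phi\in[-1,1]^{d\times D}$ have entries $\varphi(X^i_{jh})$. By (3),

$$
\mathcal J_d\le\frac1d\sum_iJ(\pi^i)+\frac1d\mathbb E\,\mathbf H(\Phi)+C\varepsilon. \tag{8}
$$

*Step 1: gradual revelation.* Realize $(G,\Xi)$ as the endpoint of a standard Brownian motion run over $\tau\in[-1,0]$. Extend each $W^i$ to this interval by independent, unused increments. Let $(\mathcal G_\tau)_{-1\le\tau\le T}$ be the resulting Brownian filtration. Then $H_\tau=\mathbb E[H\mid\mathcal G_\tau]$ has the law of $\sqrt{\theta_\tau}H$, where $\theta_\tau=\min(1+\tau,1)$. Put

$$
m_\tau=\mathbb E[\Phi\mid\mathcal G_\tau],\qquad q_\tau=\mathbb E\,m_\tau^\top m_\tau/d .
$$

The path $q_\tau$ is continuous and nondecreasing, with trace at most $D$. Choose $-1=\tau_0<\dots<\tau_n=T$, containing $0,h,\dots,T$, such that each increment of $\operatorname{tr}q$ is at most $\varepsilon$. We can take $n$ independent of $d$. Write the index $k$ for $\tau_k$, and set

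$$
x_k=m_k-m_{k-1},\qquad\Sigma_k=\theta_k\xi'(q_k)-\theta_{k-1}\xi'(q_{k-1})\succeq0 .
$$

Partition Wiener space on $[0,1]$ into $L$ cells of equal probability. For large $L$, this can be done so that two independent samples from a common random cell are arbitrarily close in mean square uniform norm. Let $w^i_k$ be the cell of the rescaled increment path of $W^i$ on $[\tau_{k-1},\tau_k]$. Let $\nu^i_k$ be the conditional law of $(w^i_k,x^i_k)$ given $\mathcal G_{k-1}$.

*Step 2: the gain in one step.* Let $\nu$ be a law of $(w,x)$ with $w$ uniform. Define $g(\nu,\Sigma)$ as the maximum of $\mathbb E\langle x,Z\rangle$ over couplings in which $Z\sim\mathcal N(0,\Sigma)$ is independent of $w$. Kantorovich duality, applied to each label, gives

$$
g(\nu,\Sigma)=\inf_{f\ \text{Lipschitz}}\Big\{\int f\,d\nu+\mathbb E f^*(w,Z)\Big\}.
$$

Both $g$ and each expression in braces are continuous in $(\nu,\Sigma)$, which ranges over a compact set. Hence one finite family $\mathfrak F$ attains the infimum within $\varepsilon/n$ for all $(\nu,\Sigma)$. For fixed $k$, choose such an $f_i\in\mathfrak F$ for $(\nu^i_k,\Sigma_k)$, measurably with respect to $\mathcal G_{k-1}$.

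Take $N$ conditionally independent continuations from $\tau_{k-1}$ to $\tau_k$. The left sides of (6) have the stated means, with $q=q_{k-1}$ and $q'=q_k$. Conditional expectation preserves Lipschitz constants, so by stability they are $O(d^{-c})$-Lipschitz functions of Gaussian data. Gaussian concentration gives (6) with $\delta=d^{-c/2}$, with probability $1-o(1)$.

Lemma 4 is uniform, so it applies to the random choices $m_{k-1}$ and $f_i$. All terms of (7) are $O(d)$ in $L^2$, and we may take expectations. The martingale property gives $\mathbb E B^a=\mathbb E[\mathbf H_k(m_k)-\mathbf H_{k-1}(m_{k-1})]$. Summing over $k$, and using $H_{\tau_0}=0$, we obtain

$$
\frac1d\mathbb E\,\mathbf H(\Phi)\le\sum_k\frac1d\sum_i\mathbb E\,g(\nu^i_k,\Sigma_k)+\varepsilon+o(1). \tag{9}
$$

*Step 3: a plan.* Draw an independent uniform index $I$. At step $k$, use fresh randomness to make two conditionally independent draws.

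- Draw $\Delta Z_k$, given $(w^I_k,x^I_k)$, from a measurably chosen optimal coupling for $g(\nu^I_k,\Sigma_k)$.
- Draw the increment path of a process $\tilde W$ from Wiener measure conditioned on the cell $w^I_k$, rescaled to the interval.

Given the past, $\Delta Z_k$ has law $\mathcal N(0,\Sigma_k)$, the increment of $\tilde W$ is Brownian, and the two are independent. By the randomization lemma for conditional distributions, all the other data of step $k$ can be generated from the past, this pair, and an independent seed $\zeta_k$.

This is the information structure of a plan driven by $\tilde W$. Its rounds occur at times $\max(\tau_k,0)$, after an initial round with zero field whose seed selects $I$.

Let this plan use the policy $(\pi^I)^h$, which is adapted because of its delay. Call its feature path $\tilde S$. For $L$ large, independently of $d$, Gronwall's inequality and Lemma 1 give

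$$
\|\tilde S-\Phi^I\|\le C\varepsilon,\qquad J\ge\frac1d\sum_iJ(\pi^i)-C\varepsilon .
$$

Moreover $\mathbb E\langle\Phi^I,\Delta Z_k\rangle=\mathbb E\langle x^I_k,\Delta Z_k\rangle$. So the double sum in (9) equals $\mathbb E\langle\Phi^I,Z_n\rangle$.

*Step 4: admissibility.* Before round $k$ the agent knows $I$ and $\mathcal G_{k-1}$. Thus $C_k(\Phi^I)\succeq\xi'(q_{k-1})$. The matrix $\xi'(q_k)-\xi'(q_{k-1})$ is positive semidefinite with trace at most $\xi''(1)\varepsilon$. Hence

$$
\operatorname{Cov}Z_k=\theta_k\xi'(q_k)\preceq C_k(\Phi^I)+\xi''(1)\,\varepsilon\,I_D .
$$

As a kernel on $\mathbb L$, the last term has trace at most $\xi''(1)\varepsilon/\rho$. Lemma 3 gives a field that is admissible for $\tilde S$ and lies within $C\sqrt\varepsilon$ of $Z_n$. The value of this admissible plan is at most $\mathcal A$. With (8) and (9), this yields $\mathcal J_d\le\mathcal A+C\sqrt\varepsilon+o(1)$. ∎

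**Proof of Theorem 1(c).** Include $G$ in $\mathcal G_{\tau_0}$, set $\theta_\tau=1$, and define $q_\tau$ conditionally on $G$. The grid now depends measurably on $G$, but $n$ can still be fixed, and the labels are still independent of $G$.

Noise-stability gives (6) conditionally on $G$. Lemma 4 applies because it is uniform in $q$ and $q'$. The centering assumption gives $m_{\tau_0}=0$, so (9) is unchanged. Steps 3 and 4 produce an admissible plan for each fixed $G$. Averaging over $G$ completes the proof. ∎

## 4 Benchmarks

We now compare stable policies with unrestricted ones in two models with scalar agents and $U=[-K,K]$.

### 4.1 Linear-quadratic regulator with compact action space

Take

$$
b=Ax+u,\qquad r=-\tfrac12Qx^2-\tfrac12u^2,\qquad\varphi(x)=x,\qquad\xi(q)=\beta^2q^2,
$$

with scalars $A\in\mathbb R$ and $Q,\beta\ge0$. The state cost matrix $QI-\nabla^2H$ is dense, random and possibly indefinite. We define $\mathcal A$ by (5), although $r$ and $\varphi$ are unbounded.

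**Theorem 2.** Suppose that $\rho/2-A>(Q+2\sqrt2\,\beta)^{1/2}$. Then parts (a) and (b) of Theorem 1 hold for this model, and $\mathcal V_d\to\mathcal A$.

**Proof.** Fix $A'$ with $\max(A,0)<A'<\rho/2$. Bounded controls give $|X^i_t|\le e^{A't}\Gamma_i$, where $\Gamma_i$ has Gaussian tails and does not depend on the policy. Clip $x$ at a level $R$ inside $r$ and $\varphi$. This changes $\mathcal J_d$ by an amount that vanishes as $R\to\infty$, uniformly in $d$ and in the policy. By Lemma 3, the same is true of $\mathcal A$. After rescaling $\varphi$, the clipped model satisfies Assumption 1. This proves (a) and (b).

It remains to find nearly optimal stable policies. Let $\bar u(y)$ be the mean of the density on $U$ proportional to $e^{(uy-u^2/2)/\lambda}$. This density has variance at most $\lambda$, so $0\le\bar u'\le1$. By Legendre duality, the least action cost at a given mean $\alpha$ is $1$-strongly convex in $\alpha$.

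Given an adapted process $y$, let $X$ be driven by the mean actions $\bar u(y^i_t)$, and put

$$
\Psi(y)_t=\mathbb E\Big[\int_t^\infty e^{-(\rho-A)(s-t)}\big(\nabla H(X_s)-QX_s\big)ds\ \Big|\ G,\ W|_{[0,t]}\Big].
$$

In discounted $L^2$, the linear part of the map from mean actions to states has norm at most $(\rho/2-A)^{-1}$, and so does its adjoint. Also $\|\nabla^2H\|_{\rm op}\to2\sqrt2\beta$ in probability. So, for a small $\eta>0$, on the event $\|\nabla^2H\|_{\rm op}\le2\sqrt2\beta+\eta$, the map $\Psi$ is a uniform contraction and the objective is concave in the mean actions. The fixed point satisfies the first-order condition and is therefore optimal. The complementary event contributes $o(1)$ to $\mathcal V_d$.

Project $G$ onto the convex set defining this event, clip the argument of $\nabla H$ at level $R$, and iterate $\Psi$ a fixed number of times from zero. With $R$ and the number of iterations large, the result is within $\varepsilon\sqrt d$ of the fixed point on that event. The action cost has derivative $y\bar u'(y)$ in $y$, so the resulting policy has $\mathcal J_d\ge\mathcal V_d-C\varepsilon-o(1)$.

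Each iteration preserves a Lipschitz bound in $(G,W)$ of the form $Ce^{A't}$, with $C$ independent of $d$. The policy is thus stable, and (b) gives $\limsup\mathcal V_d\le\mathcal A$. Part (a) gives the reverse bound. ∎

### 4.2 A nonlinear benchmark with a gap

Let $\pi_0$ be the standard normal density conditioned on $[-K,K]$. Take $x_0=0$, $\sigma=\lambda=1$, and

$$
b=x+u,\qquad r=\ln\pi_0(u),\qquad\varphi(x)=\max(-1,\min(x,1)),\qquad\xi(q)=\rho^2q^p/16 .
$$

This model satisfies Assumption 1 for even $p$.

**Theorem 3.** For every $\varepsilon>0$ there are an even $p$, a bound $K$ and a discount $\rho$ such that

$$
\liminf_d\mathcal V_d\ge\tfrac1{32}-\varepsilon,
$$

while every noise-stable sequence satisfies $\limsup_d\mathcal J_d\le\varepsilon$. The latter bound applies to the Gibbs policies of any functions $v_d$ with $\sup_{x,G}\|D^2v_d\|_{\rm op}=o(\log d)$.

**Proof.** Write $H=\rho\hat H$. We choose constants in the order $N,\kappa,p,K_0,K,T,\rho$. Events for $G$ of vanishing probability contribute $o(1)$, so we work with a typical $G$. The running cost of an agent is $\mathrm{KL}(\pi\,\|\,\pi_0)$. Exponential tilts of $\pi_0$ have variance at most one, so this cost is at least $\alpha^2/2$ when $\pi$ has mean $\alpha$.

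*Freezing.* Outside $[-K-1,K+1]$, the drift points outward with speed at least one. Uniformly over policies, an agent reaches any fixed distance from zero by time $T$ with probability tending to one as $T\to\infty$. From a large distance it is unlikely to return. Thus $\varphi(X^i_s)=\operatorname{sign}X^i_T$ for all $s\ge T$, with probability tending to one uniformly.

Put $\varsigma=\operatorname{sign}X_T$. If $T$ is large and $\rho T$ is small, the interaction reward per agent is arbitrarily close to $\mathbb E\hat H(\varsigma)/d$, for every policy.

*The optimal value.* Let $\mathcal Z=2^{-d}\sum_{\varsigma\in\{\pm1\}^d}e^{\hat H(\varsigma)}$. Then $\mathbb E\mathcal Z=e^{d/32}$. Since $q^p\le q^2$ on $[-1,1]$, we also have $\mathbb E\mathcal Z^2\le(7/8)^{-1/2}(\mathbb E\mathcal Z)^2$. The Paley–Zygmund inequality and Gaussian concentration give $d^{-1}\ln\mathcal Z\to1/32$ in probability.

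Put $Y=\int_0^\infty e^{-t}(\alpha_tdt+dW_t)=\lim_te^{-t}X_t$. After a time change, the Boué–Dupuis formula [19] reads

$$
\ln\mathcal Z=\sup_\alpha\mathbb E\Big[\hat H(\operatorname{sign}Y)-\tfrac12\int_0^\infty|\alpha_t|^2dt\ \Big|\ G\Big].
$$

A nearly optimal $\alpha$ has cost $O(d)$. Clipping its coordinates at $K_0$ changes those of $Y$ by $O(1/K_0)$ on average. By the entropy inequality, the expected fraction of coordinates with $|Y^i|\le\eta$ is $O(1/\ln(1/\eta))$. So for large $K_0$, clipping changes an arbitrarily small fraction of the signs.

As $K\to\infty$, tilts of $\pi_0$ realize each mean $|\alpha|\le K_0$ at cost at most $(1+o(1))\alpha^2/2$, uniformly. Discounting only lowers this cost. The lower bound on $\mathcal V_d$ follows.

*Noise-stable policies.* Let $\mathsf h$ be the binary entropy. Choose $N$ with $N^{-1/2}\le\varepsilon/2$. Then choose $\kappa<1/20$ with $N\mathsf h(\kappa)\le1$, and $p$ with $(1-\kappa/2)^p\le1/N$.

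Consider $N$-tuples of sign vectors whose pairwise overlaps $\varsigma^a\cdot\varsigma^b/d$ lie in $[1-2\kappa,1-\kappa/2]$. There are at most $2^de^{N\mathsf h(\kappa)d}\le e^{2d}$ of them. For each, the average of $\hat H$ has variance at most $d/(8N)$. By a union bound, with high probability all these averages are at most $d/\sqrt N$. Similarly, $\max_\varsigma\hat H\le0.3\,d$ with high probability.

Fix such a $G$. Reveal $\Xi$ and then $W$ as in the proof of Theorem 1(c), and put

$$
q(\tau)=\frac1d\,\mathbb E\Big[\big|\mathbb E[\varphi(X_T)\mid\mathcal G_\tau]\big|^2\ \Big|\ G\Big].
$$

This function is continuous, and freezing makes $q(T)$ as close to one as we wish. Note that $|\varphi(X_T)-\varsigma|^2\le d-|\varphi(X_T)|^2$.

Suppose first that $q(-1)\ge1-\kappa$. Then $|\mathbb E[\varsigma\mid G]|^2\ge(1-2\kappa)d$. Without control, $\varsigma$ is uniform. Girsanov's theorem, tensorization of relative entropy and Pinsker's inequality bound the total cost below by $e^{-\rho T}(1-2\kappa)d/2\ge0.4\,d$. The net reward is then negative.

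Otherwise $q(\tau)=1-\kappa$ for some $\tau$. Run $N$ copies that share their randomness until $\tau$. By noise-stability, the overlaps of their feature vectors concentrate at $1-\kappa$, and the normalized squared norms at $q(T)$. With probability $1-o(1)$, their signs form one of the tuples counted above. Hence $\mathbb E[\hat H(\varsigma)\mid G]\le d/\sqrt N+o(d)$.

In both cases, the reward per agent is at most $\varepsilon+o(1)$.

Finally, the Gibbs policy of $v_d$ has drift $x_i+\bar u(\partial_iv_d)$, which is $(1+\sup_x\|D^2v_d\|_{\rm op})$-Lipschitz. It is therefore noise-stable. ∎

## 5 Discussion

**Forecasts determine the gain.** Under Assumption 1, the coupling enters the threshold only through (4). An agent benefits from the random reward to the extent that its future has become predictable and can still be changed. Formula (5) gives the exact balance between these two requirements.

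**Stability has a price.** The soft update is a smooth function of the value gradient, and [4] presents this as a source of stability. Theorem 3 shows that closed-loop stability can be incompatible with near-optimality. In that example no training procedure helps while the Hessian of the value network stays $o(\log d)$. For the regulator of Theorem 2, a large discount removes the loss.

The results have the following limitations.

**Stability and running time.** The upper bounds concern stable and noise-stable policies. They are not lower bounds for all polynomial-time algorithms, and we do not prove that any particular network training method is stable. The policy of Algorithm 1 has memory. Whether a Lipschitz Markov feedback always approaches $\mathcal A$ is open. We also do not quantify how the size of the plan depends on $\varepsilon$.

**Model assumptions.** The agents are identical, the diffusion is constant, and the disorder enters only through the reward. Evenness is used in Theorem 1 only to make $\xi$ convex in Lemma 4. Random coupling in the drift or in the actuators is not covered.

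**Summary.** For exploratory HJB equations satisfying Assumption 1, the limiting performance of the best stable policy is the value of a single-agent problem, and message passing approaches it. This value can equal the optimum or fall far below it.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Since $r$ and $\varphi$ are bounded, their contributions after a large time $T$ are small. On $[0,T]$, (A1) gives uniform moment bounds and $\mathbb E|X_t-X_s|^2\le C_T|t-s|$ for every policy. This proves the first estimate.

Passing from $\pi$ to $\pi^h$ postpones each action by at most $2h$. Hence

$$
\int_0^t\int_Ub(X_s,u)(\pi^h_s-\pi_s)\,du\,ds=O(\sqrt h)
$$

in $L^2$, uniformly in $t\le T$ and in the policy. The same holds with $e^{-\rho s}r$ in place of $b$. Gronwall's inequality then controls the states and the rewards $r$.

Relative entropy with respect to the uniform density is nonnegative and convex. Averaging and postponing the policy therefore cannot increase its discounted integral. ∎

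**Proof of Lemma 2.** Put $Y_0=Z_0=0$. Suppose that $Y_{k-1}-Z_{k-1}$ is independent of $Z_1,\dots,Z_{k-1}$. Then so is $Y_k-Z_{k-1}$, and its covariance is

$$
\operatorname{Cov}Y_k-\operatorname{Cov}Z_{k-1}\succeq\operatorname{Cov}Z_k-\operatorname{Cov}Z_{k-1}.
$$

It thus has the law of a sum of two independent centered Gaussians, the first having the covariance on the right. Sample this first summand conditionally on the sum, using fresh noise, and call it $\Delta Z_k$. It is independent of the earlier $Z_l$. The remainder $Y_k-Z_k$ is independent of $Z_1,\dots,Z_k$. This continues the induction and gives the conditional expectation. ∎

**Proof of Lemma 3.** Let $M_k$ and $M'_k$ be the forecasts of $S$ and $S'$. By the Schur product theorem, there is a centered Gaussian process $\mathsf Y(F)$, indexed by square-integrable random variables, with covariance $\xi'(\mathbb E FF')$. Put

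$$
Y_k(s)=\mathsf Y(M_k(s)),\qquad Y'_k(s)=\mathsf Y(M'_k(s)).
$$

Covariances between indices $k$ and $l$ depend only on $\min(k,l)$. So $(Y,Y')$ is a Gaussian martingale, with marginal covariances $C_k(S)$ and $C_k(S')$.

The map $F\mapsto F^{\otimes(p-1)}$ is Lipschitz on bounded subsets of $L^2$, and globally so when $p=2$. Hence $\|Y_n-Y'_n\|\le C\|S-S'\|$.

Let $\Gamma$ be an independent centered Gaussian with covariance $\Lambda$. Use Lemma 2 to extract a copy of $Z$ from $(Y_k+\Gamma)_k$, and define

$$
Z'_k=\mathbb E[Y'_k\mid Z_1,\dots,Z_k].
$$

Later increments of $Y'$ are independent of $Z_1,\dots,Z_k$. Thus $Z'$ is a martingale in the filtration of $Z$. By joint Gaussianity, $\Delta Z'_k$ is linear in $\Delta Z_k$. Conditioning decreases covariance, so $\operatorname{Cov}Z'_k\preceq C_k(S')$. Finally,

$$
Z_n-Z'_n=\mathbb E[Y_n+\Gamma-Y'_n\mid Z_1,\dots,Z_n],
$$

which gives the norm bound. Apply the same linear maps to the original field. ∎

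## Appendix B: Proof of Proposition 1

Start from a nearly optimal admissible plan. We may take its seeds to be standard normal. Each modification below changes the feature path by an arbitrarily small amount and loses arbitrarily little value.

Replace $\pi$ by $\pi^h$. Then replace each of its finitely many random densities $\varpi$ by

$$
\sum_a\psi_a\,\frac{\mathbb E[\psi_a\varpi]}{\mathbb E\psi_a}.
$$

Here $(\psi_a)$ is a finite Lipschitz partition of unity in finitely many Gaussian coordinates available at that time. The coordinates are increments of $W$, seeds, and linear functionals of the $\Delta Z_k$. By Jensen's inequality, the expected entropy does not decrease. As the coordinates increase and the partition is refined, these mixtures converge to $\varpi$ in $L^1(\Omega\times U)$. By (A1), the states converge as well.

Approximate the resulting $S$ by a step function whose $D$ values lie in $[-1,1]$ and are Lipschitz in finitely many Gaussian coordinates. Add $\eta\sum_{k\le n}\tanh g_k$ with $\eta$ small, where $g_k$ is a new standard Gaussian vector in $\mathbb R^D$, revealed just before round $k$. Call the result $S'$. The new variables do not affect the original constraint (4).

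Put $M_k=\mathbb E[S'\mid\mathcal F_k]$ for $k\le n$, and $M_{n+1}=S'$. These are bounded Lipschitz functions of the coordinates, and they form a martingale. The added terms make $q_k-q_{k-1}$ positive definite for $k\le n$.

Lemma 3 gives a field $Z'$ close to $Z$ with $\operatorname{Cov}Z'_k\preceq\xi'(q_k)$. In particular, it takes values in $\mathbb R^D$. The finitely many functionals of $\Delta Z_k$ in use are linear in $\Delta Z'_k$ and independent Gaussian noise. By Lemma 2, $Z'$ can in turn be extracted from a Gaussian martingale $Y$ with $\operatorname{Cov}Y_k=\xi'(q_k)$. Collect the increments of $W$ and all the auxiliary noise in $\omega$. This proves properties 1 and 2.

The variables $M_k$ and $M_{k+1}$ depend on $(Y,Z')$ only through $Z'_1,\dots,Z'_k$. Therefore

$$
\mathbb E\langle Y_k,M_{k+1}-M_k\rangle=\mathbb E\langle Z'_k,M_{k+1}-M_k\rangle=\mathbb E\langle\Delta Z'_k,S'\rangle .
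$$

The second equality holds because $Z'_{k-1}$ is $\mathcal F_k$-measurable and $\Delta Z'_k$ is independent of $\mathcal F_k$. Summing gives $\mathbb E\langle Z'_n,S'\rangle$, which proves property 3. ∎

## Appendix C: Proof of Lemma 4

With probability $1-o(1)$, all $N+1$ fields satisfy the derivative bounds of Section 2.1 with a fixed constant. We may therefore restrict $m$, the $x^a$ and $(q,q')$ to nets of entrywise mesh $1/d$. This changes (7) by $o(d)$ and replaces $\delta$ by $C\delta$. The net for one $x^a$, and the set of choices of $(m,q,q',f_1,\dots,f_d)$, each have at most $e^{Cd\ln d}$ elements. Fix one such choice and condition on the labels.

*The mean.* Suppose that $x$ and $\tilde x$ each satisfy the single-copy conditions in (6), and put $R=x^\top\tilde x/d$. Differentiating the covariance of $H$ gives

$$
\operatorname{Cov}\big(B^a(m,x),B^a(m,\tilde x)\big)=d\sum_{j,l}\gamma_j\gamma_l\,\eta_{jl}(R_{jl})+O(\delta d),
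$$

where

$$
\eta_{jl}(t)=\theta'\big(\xi(q_{jl}+t)-\xi(q_{jl})\big)-\theta\,\xi'(q_{jl})\,t .
$$

Each $\eta_{jl}$ is convex, since $\xi$ has only even powers. Its derivative at $q'_{jl}-q_{jl}$ is the $(j,l)$ entry of $\Sigma=\theta'\xi'(q')-\theta\xi'(q)$.

Let $\mathsf L(x)=\sum_i\langle x_i,Z_i\rangle$, with independent $Z_i\sim\mathcal N(0,\Sigma)$. The tangent line inequality gives

$$
\mathbb E\big(B^a(m,x)-B^a(m,\tilde x)\big)^2\le\mathbb E\big(\mathsf L(x)-\mathsf L(\tilde x)\big)^2+C\delta d .
$$

Add an independent $\mathcal N(0,C\delta d)$ variable to $\mathsf L$ at each net point. This absorbs the error term and raises the expected maximum by at most $Cd\sqrt{\delta\ln d}=o(d)$.

The Sudakov–Fernique inequality [20] says that, of two finite Gaussian families with equal means, the one with larger increment variances has the larger expected maximum. Applying it, and then dropping the constraints on $x$, we get

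$$
\mathbb E\max_x\Big(B^a(m,x)-\sum_if_i(w^a_i,x_i)\Big)\le\sum_i\mathbb E_Zf^*_i(w^a_i,Z)+o(d).
$$

Let $\Theta$ be the maximum of the left side of (7) over all tuples satisfying (6). Its conditional mean is at most the average of these bounds over $a$.

*The fluctuations.* For $a\ne b$, the same covariance computation and (6) show that $B^a(m,x^a)$ and $B^b(m,x^b)$ have covariance $O(\delta d)$. So the average over $a$ has variance $O(d/N+\delta d)=O(\delta d)$. By Gaussian concentration, $\Theta$ exceeds its conditional mean by $\delta^{1/4}d$ with probability at most $\exp(-c'd\,\delta^{-1/2})$.

The $Nd$ variables $\mathbb E_Zf^*_i(w^a_i,Z)$ are independent and bounded. Hoeffding's inequality gives the same tail bound for

$$
\frac1N\sum_{a,i}\mathbb E_Zf^*_i(w^a_i,Z)-\sum_i\mathbb E f^*_i(w,Z).
$$

Since $\delta^{-1/2}\gg\ln d$, a union bound over the $e^{Cd\ln d}$ choices completes the proof. ∎
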